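\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\def\1{\mathbf{1}}
\def\Ber{\operatorname{Ber}}
\def\Poi{\operatorname{Poi}}
\def\Cov{\operatorname{Cov}}
\def\OPT{\mathrm{OPT}}

\begin{document}

\title{Bernoulli Items as the Worst Case in Stochastic Bin Packing: Within Three Limits, and Exactly for a Common Limit $1/k$ and Rare Overflows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bernoulli Items as the Worst Case in Stochastic Bin Packing}
\institute{}
\maketitle

\begin{abstract}
A cloud scheduler often knows each task's limit and mean usage, but not its distribution.
We call a packing robust if every bin overflows with probability at most $\alpha$ under all independent distributions that match these data. We reduce robust packing to the packing of Bernoulli items.

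For arbitrary limits at most $s_{\max}$ and every $\alpha\le 1/2$, a Bernoulli packing that leaves headroom $3s_{\max}$ is robust. No headroom below $s_{\max}$ suffices in general.
If $\alpha\le1/3$ and $s_{\max}\le 1/(8\ln(1/\alpha))$, any algorithm for Bernoulli items, online or offline, becomes robust at the cost of a factor $1+16s_{\max}$ and one bin. A factor $1+s_{\max}$ can be necessary.

For a common limit $1/k$ and small $\alpha$ the reduction is exact: the worst-case overflow probability, given the individual means, is a Poisson binomial tail.
We prove this for $\alpha\le10^{-12}$ and all $k$, and for $\alpha\le10^{-3}$ when $k\le5$, with any number of items and any means.
For fixed $\alpha$ in this range we obtain an asymptotic approximation scheme that relaxes neither the capacity nor $\alpha$.
\end{abstract}

\section{Introduction}

Stochastic Bin Packing (SBP)~\cite{KRT,GI} describes overcommitment in a data center. Tasks are independent random items, machines are unit bins, and each bin may overflow with probability at most $\alpha$.
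Most SBP algorithms need the distribution of every item, yet overflows depend on the tails, which are hard to measure.
Two numbers are much easier to obtain: the \emph{limit} enforced on a task and its \emph{mean} usage.

The most variable item with a given limit and mean is a Bernoulli item, which is either idle or at its limit.
Kanas and Rzadca~\cite{KR} give an online algorithm for such items and suggest that this special case may lead to a distributionally robust solution.
The obstacle is that Bernoulli items maximize expectations of \emph{convex} functions of the load, and the indicator of an overflow is not convex.
Making a task less variable can make an overflow more likely.
Convex upper bounds avoid this problem, but they can lose a constant factor in probability. In a bin of $n$ items, such a factor can waste capacity of the order of $\sqrt n$ limits.

We show that the true loss is at most three limits, whatever $n$ is. For a common limit $1/k$ and rare overflows we find the worst case exactly.

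\medskip\noindent\textbf{Our results are as follows.}
\begin{itemize}
\item For independent items with arbitrary means and limits, every quantile of the load from the median upwards exceeds the Bernoulli quantile by at most $3s_{\max}$ (Theorem~\ref{th:shift}).
\item For $\alpha\le1/3$ and $s_{\max}\le1/(8\ln(1/\alpha))$, an online wrapper makes any algorithm for Bernoulli items robust. It multiplies the approximation ratio by at most $1+16s_{\max}$ (Theorem~\ref{th:ratio}). The order of this loss is optimal (Proposition~\ref{pr:lower}).
\item Let $X_i\in[0,1]$ be independent with means $p_i$, and let $k$ be an integer. Then
\[\textstyle\P\left(\sum_i X_i\ge k\right)\le\P\left(\sum_i\Ber(p_i)\ge k\right)\]
whenever the right side is at most $10^{-12}$. Larger values are allowed for small $k$ (Theorem~\ref{th:exact}).
\item For a common limit $1/k$ and $\alpha$ in the same range, this gives an exact robustness test (Corollary~\ref{co:test}) and, for fixed $\alpha$, an asymptotic approximation scheme (Theorem~\ref{th:aptas}).
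\end{itemize}

\section{Related work}

Kleinberg, Rabani and Tardos~\cite{KRT} gave the first approximation algorithms for SBP with Bernoulli items.
The schemes of Goel and Indyk~\cite{GI} for Bernoulli items and of Li and Yuan~\cite{LY} for general items relax the constraints of a bin.
Kanas and Rzadca~\cite{KR} obtain a closed-form ratio by dominating Bernoulli items with Poisson variables.
All these works take the distributions as known.
Cohen et al.~\cite{CKMZ} also treat items known through means and ranges, and certify bins by Hoeffding's inequality~\cite{H63}.

The problem of maximizing a tail probability under given means and ranges goes back to Hoeffding~\cite{H55}, who reduced it to two-point variables.
Exact solutions were obtained in special cases, such as two identically distributed summands~\cite{HS,Mee}.
Our case $k=1$ is essentially Samuels' problem for nonnegative variables~\cite{Sam}, and we claim no novelty for it; see~\cite{SW} for a recent bound under a common mean constraint.

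\medskip\noindent\textbf{Comparison with Bentkus~\cite{Ben}.}
The closest general result bounds $\P(\sum_iX_i\ge k)$, for $X_i\in[0,1]$ and integer $k$, by $e$ times the binomial tail with the averaged mean.
If one stops its proof before averaging, one gets $e$ times the Poisson binomial tail.
The argument uses convexity and also applies to martingales, for which the factor cannot be below $2$. Bentkus describes finding the exact constants for independent summands as very difficult.
Theorem~\ref{th:exact} attains the factor $1$ in the tail, and Theorem~\ref{th:shift} attains it for unequal limits after a bounded shift.

Keeping the individual means matters. Suppose that $k-1$ items have mean $1/2$ and the others have total mean $\epsilon$. The probability of reaching $k$ is then at most $\epsilon$, whereas a bound that sees only the total mean cannot vanish with $\epsilon$ when $k\ge2$.

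Our tools are classical. Theorem~\ref{th:shift} uses exponential tilting, as does Talagrand's refinement of Hoeffding's inequality~\cite{Tal}, and a change of variable familiar from saddlepoint approximations.
Theorem~\ref{th:exact} uses unbiased rounding, Stein-type identities, Efron's monotonicity theorem~\cite{Efr} and negative association~\cite{JP}.
The approximation scheme combines linear grouping~\cite{FL} with the Poisson domination of~\cite{KR}.

\section{Problem formulation and notation}

Item $i$ declares a limit $s_i\in(0,s_{\max}]$ and a mean $p_is_i$, where $p_i\in(0,1]$ and $s_{\max}\le1$.
Its \emph{Bernoulli counterpart} $\Ber(p_i,s_i)$ equals $s_i$ with probability $p_i$ and $0$ otherwise. We write $\Ber(p)=\Ber(p,1)$.
Summands are always independent.

A bin $\B$ is \emph{viable} if $\P(\sum_{i\in\B}\Ber(p_i,s_i)>1)\le\alpha$.
It is \emph{robust} if $\P(\sum_{i\in\B}X_i>1)\le\alpha$ for all independent $X_i\in[0,s_i]$ with $\E X_i=p_is_i$.
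Let $\OPT_{\rm Ber}$ and $\OPT_{\rm rob}$ be the least numbers of viable and of robust bins that hold all items.
A robust bin is viable, so $\OPT_{\rm Ber}\le\OPT_{\rm rob}$.

We use four standard facts. Let $N=\sum_iN_i$ with $N_i\sim\Ber(p_i)$, and put $\pi_l=\P(N=l)$ and $\Psi_l=\P(N\ge l)$.
\begin{description}
\item[(F1)] The sequence $l!\,\pi_l$ is log-concave and has no internal zeros (Newton's inequalities). Hence $\pi_l$ and $\Psi_l$ are log-concave, and $\pi_l/\Psi_l$ is non-decreasing.
\item[(F2)] If $f$ is non-decreasing in each argument, then $\E[f(N_1,\dots,N_n)\mid N=l]$ is non-decreasing in $l$~\cite{Efr}.
\item[(F3)] Given $N=l$, the $N_i$ are negatively associated~\cite{JP}. In particular, for nonnegative non-increasing $f_i$,
$\E[\prod_if_i(N_i)\mid N=l]\le\prod_i\E[f_i(N_i)\mid N=l]$.
\item[(F4)] $\P(N\ge\lfloor\E N\rfloor)\ge1/2$~\cite{JS}.
\end{description}

\section{The Divert algorithm}

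Divert (Algorithm~\ref{alg}) simulates any algorithm $A$ that packs Bernoulli items into viable bins.
The first items that $A$ sends to a bin are set aside until their total mean reaches $3s_{\max}$. They form the \emph{bundle} of that bin.
Later items go to the corresponding \emph{main} bin.
Bundles are small, so many of them share one \emph{spare} bin.
Divert is online if $A$ is, and adds constant work per item.

\begin{algorithm}[ht]
$b:=\lfloor1/(8s_{\max})\rfloor$, and $m_j:=0$ for every $j$\;
\ForEach{item $i$}{
  $j:=$ the bin that $A$ chooses for $\Ber(p_i,s_i)$, with bins numbered $1,2,\dots$\;
  \eIf{$m_j<3s_{\max}$}{
    put $i$ in spare bin $\lceil j/b\rceil$, and set $m_j:=m_j+p_is_i$\;
  }{
    put $i$ in main bin $j$\;
  }
}
\caption{Divert$(A)$}\label{alg}
\end{algorithm}

\section{Proof of correctness}

We first show that the moment generating function of a sum determines its quantiles to within a constant. We then compare two sums, and finally check the bins of Divert.

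\subsection{Locating the quantiles of a sum}

Let $Z=\sum_iZ_i$ be a non-constant sum of independent variables in $[0,1]$, with mean $\mu$ and variance $\sigma^2$.
The function $\Lambda(\tau)=\ln\E e^{\tau(Z-\mu)}$ is strictly convex, has its minimum $0$ at $\tau=0$, and tends to infinity in both directions.
For $y>0$, let $\tau_-(y)<0<\tau_+(y)$ be the solutions of $\Lambda(\tau)=y$. Define
\[J^\pm_Z(x)=\int_0^\infty\frac{e^{-y}}{\sqrt{2y}}\,e^{x\tau_\pm(y)}\,dy,\qquad R_Z(x)=\frac{J_Z^-(x)}{J_Z^+(x)}\in[0,\infty].\]
For each $x$ at least one of the integrals is finite, so $R_Z$ is well defined. Note that $R_Z(x)>1$ for $x<0$.

\begin{lemma}\label{le:odds}
If $\beta=\P(Z>\mu+d)$ lies in $(0,1)$, then
\[R_Z(d+3/2)\le\frac{\beta}{1-\beta}\le R_Z(d-3/2).\]
\end{lemma}
\begin{proof}
Put $t=\mu+d$. Let $\P_\tau$ have density $e^{\tau(Z-\mu)-\Lambda(\tau)}$ with respect to $\P$. The $Z_i$ remain independent under $\P_\tau$.
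The function $G(\tau)=\P_\tau(Z>t)$ satisfies $G(0)=\beta$. Since $0<\beta<1$, also $G(-\infty)=0$ and $G(\infty)=1$.

Let $Z_i'$ be an independent copy of $Z_i$, and let $C_i$ be the event $\{Z>t\ge Z-Z_i+Z_i'\}$. With $Z_i'$ tilted in the same way as $Z_i$, symmetry gives
\[G'(\tau)=\sum_i\Cov_\tau(Z_i,\1_{Z>t})=\sum_i\E_\tau[(Z_i-Z_i')\1_{C_i}]=e^{\tau d-\Lambda(\tau)}w(\tau),\]
where
\[w(\tau)=\sum_i\E\left[(Z_i-Z_i')\1_{C_i}\frac{e^{\tau(Z-t+Z_i')}}{\E e^{\tau Z_i}}\right].\]
On $C_i$ we have $0\le Z_i'<Z-t+Z_i'\le Z_i\le1$. Therefore
\begin{equation}\label{eq:w}
w(0)e^{-|\tau|}\le w(\tau)\le w(0)e^{|\tau|},
\end{equation}
and $w(0)>0$ because $G$ is not constant.

The third central moment of a variable in $[0,1]$ is at most its variance in absolute value. Applied under $\P_\tau$, this gives $|\Lambda'''|\le\Lambda''$.
So $\Lambda''$ stays between $\sigma^2e^{-|\tau|}$ and $\sigma^2e^{|\tau|}$ on the interval from $0$ to $\tau$.
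Since $\Lambda'(\tau)^2=2\int_0^\tau\Lambda''\Lambda'$, we get
\begin{equation}\label{eq:jac}
e^{-|\tau|/2}\le\frac{|\Lambda'(\tau)|}{\sigma\sqrt{2\Lambda(\tau)}}\le e^{|\tau|/2}.
\end{equation}
Substitute $y=\Lambda(\tau)$ in $\beta=\int_{-\infty}^0G'$ and in $1-\beta=\int_0^\infty G'$. With $\kappa=w(0)/\sigma$, inequalities \eqref{eq:w} and \eqref{eq:jac} yield
\begin{align*}
\kappa J_Z^-(d+3/2)&\le\beta\le\kappa J_Z^-(d-3/2),\\
\kappa J_Z^+(d-3/2)&\le1-\beta\le\kappa J_Z^+(d+3/2).
\end{align*}
Dividing eliminates $\kappa$. \qed
\end{proof}

\subsection{Comparing two sums}

\begin{theorem}\label{th:shift}
Let $X_i\in[0,s_i]$ be independent, with $\E X_i=p_is_i$ and $s_i\le s_{\max}$. Put $S=\sum_iX_i$ and $Z=\sum_i\Ber(p_i,s_i)$. If $\P(Z>t)\le1/2$, then
\[\P(S>t+3s_{\max})\le\P(Z>t).\]
In particular, for $\alpha\le1/2$, a bin that is viable with capacity $1-3s_{\max}$ is robust with capacity $1$.
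\end{theorem}
\begin{proof}
Rescale so that $s_{\max}=1$. Both sums have the same mean $\mu$, and convexity gives $\E e^{\tau S}\le\E e^{\tau Z}$ for all real $\tau$.
Put $\beta=\P(Z>t)$ and $x=t-\mu+3/2$.

If $\beta=0$, then $S\le\sum_is_i\le t$ and we are done.
Otherwise Lemma~\ref{le:odds} gives $R_Z(x)\le\beta/(1-\beta)\le1$, so $x\ge0$.
Hence $t+3>\mu$, and $\gamma=\P(S>t+3)$ is less than $1$. We may assume $\gamma>0$, so $S$ is not constant.

The function $\Lambda$ of $S$ lies below that of $Z$, so both $|\tau_\pm(y)|$ are at least as large for $S$ as for $Z$.
As $x\ge0$, it follows that $J_S^-(x)\le J_Z^-(x)$ and $J_S^+(x)\ge J_Z^+(x)$.
Lemma~\ref{le:odds} for $S$, with $d=x+3/2$, now gives
\[\frac{\gamma}{1-\gamma}\le R_S(x)\le R_Z(x)\le\frac{\beta}{1-\beta}.\]
Thus $\gamma\le\beta$. \qed
\end{proof}

\subsection{Main and spare bins}

\begin{lemma}\label{le:robust}
If $\alpha\le1/3$ and $s_{\max}\le1/(8\ln(1/\alpha))$, then every bin of Divert is robust.
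\end{lemma}
\begin{proof}
Write $s=s_{\max}$. The assumptions give $s\le1/8$, so $b\ge1$.

Take a non-empty main bin, and let $S'$ be its load under any admissible distributions. Its bundle has total mean $m_j\ge3s$.
Give each item of the bundle the constant value $p_is_i$, which is also admissible. The simulated bin then has load $S'+m_j$.
That bin is viable, so Theorem~\ref{th:shift} gives
$\P(S'>1)\le\P(S'+m_j>1+3s)\le\alpha$.

Every bundle has mean below $4s$, so the load $S$ of a spare bin has mean at most $4sb\le1/2$.
Since $2^u\le1+u$ on $[0,1]$, we have $\E2^{S/s}\le e^{1/(2s)}$. Hence
$\P(S>1)\le e^{-(\ln2-1/2)/s}\le e^{-1/(8s)}\le\alpha$. \qed
\end{proof}

\section{Approximation ratio}

\begin{theorem}\label{th:ratio}
Let $\alpha\le1/3$ and $s_{\max}\le1/(8\ln(1/\alpha))$. If $A$ uses $M$ bins, then Divert$(A)$ uses at most $(1+16s_{\max})M+1$ bins, all robust.
Consequently, an asymptotic ratio $C$ against $\OPT_{\rm Ber}$ becomes an asymptotic ratio at most $(1+16s_{\max})C$ against $\OPT_{\rm rob}$, and
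\[\OPT_{\rm Ber}\le\OPT_{\rm rob}\le(1+16s_{\max})\OPT_{\rm Ber}+1.\]
\end{theorem}
\begin{proof}
There are at most $M$ main bins and $\lceil M/b\rceil$ spare bins, and $b\ge1/(16s_{\max})$. Now apply Lemma~\ref{le:robust}. \qed
\end{proof}

One example shows that both the headroom and the number of extra bins have the right order.

\begin{proposition}\label{pr:lower}
Let $0<\alpha<1$. For every $\theta\in[0,1)$, some bin is viable with capacity $1-\theta s_{\max}$ but is not robust with capacity $1$.
For $s_{\max}=1/k$ with integer $k$, there are arbitrarily large instances with $\OPT_{\rm rob}\ge(1+s_{\max})\OPT_{\rm Ber}$.
\end{proposition}
\begin{proof}
Take $k+1$ items with limit $s=1/(k+\theta)$ and $p=\alpha^{1/(k+1)}$. Their Bernoulli load exceeds $ks=1-\theta s$ with probability exactly $\alpha$.
Choose $w<1$ larger than both $p$ and $(k+\theta)/(k+1)$. The items $\Ber(p/w,ws)$ are admissible and overflow with probability $\alpha/w^{k+1}>\alpha$.
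For $\theta=0$, a viable bin thus holds $k+1$ such items, and a robust bin holds at most $k$. \qed
\end{proof}

Theorem~\ref{th:ratio} needs some relation between $s_{\max}$ and $\alpha$.
Fix the limit $1/k$ and let the means be negligible. As $\alpha\to0$, a viable bin can have $\sum_ip_i$ of order $\alpha^{1/(k+1)}$. By Corollary~\ref{co:test} below, a robust bin reaches only order $\alpha^{1/k}$.

\section{The exact worst case for a common limit}

We now let all limits equal $1/k$ for an integer $k\ge1$, and measure loads in units of the limit. Put
\[\zeta=e^2-1,\qquad B_k=\frac{(k/\zeta)^k/k!}{\sum_{l=0}^k(k/\zeta)^l/l!},\qquad\alpha_k=\max\{10^{-12},B_k\}.\]
Always $\alpha_k\le e^{-2}$. The first values, rounded down, are:
\begin{center}
\begin{tabular}{c|ccccccc}
$k$&1&2&3&4&5&6&7\\\hline
$\alpha_k$&~0.13~&~0.035~&~0.010~&~0.0034~&~0.0011~&~0.00037~&~0.00012
\end{tabular}
\end{center}

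\begin{theorem}\label{th:exact}
Let $X_1,\dots,X_n\in[0,1]$ be independent with means $p_i$. Put $S=\sum_iX_i$ and $N=\sum_i\Ber(p_i)$. If $k\ge1$ is an integer and $\P(N\ge k)\le\alpha_k$, then
\[\P(S\ge k)\le\P(N\ge k).\]
\end{theorem}

\begin{corollary}\label{co:test}
Let all limits be $1/k$ and let $\alpha\le\alpha_k$. A bin $\B$ is robust if and only if $|\B|\le k$ or $\P(\sum_{i\in\B}\Ber(p_i)\ge k)\le\alpha$.
This can be decided with $O(k|\B|)$ arithmetic operations.
\end{corollary}
\begin{proof}
A bin with at most $k$ items cannot overflow, and the second condition suffices by Theorem~\ref{th:exact}.
Conversely, let $|\B|>k$ and $0<\epsilon<\min_ip_i$. Take $X_i\in\{\epsilon,1\}$ with mean $p_i$.
Then $S>k$ whenever at least $k$ items equal $1$, and the probability of that event tends to $\P(N\ge k)$ as $\epsilon\to0$.
The tail is computed by successive convolution, truncated at $k$. \qed
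\end{proof}

The proof of Theorem~\ref{th:exact} has two steps. Section~\ref{se:cert} derives the inequality from a certificate that involves only the law of $N$. Section~\ref{se:exist} shows that a certificate exists.

\subsection{A certificate}\label{se:cert}

We need an elementary inequality, proved in the appendix.

\begin{lemma}\label{le:point}
For $0<r'\le r$ and $x\in[0,1]$,
\[(1-x)(e^{rx}-1)\le\frac{e^r-1}{r'}\,x\,\bigl(1-e^{-r'(1-x)}\bigr).\]
\end{lemma}

The idea is to round every $X_i$ to $0$ or $1$ without bias, and to express the whole probability of $S\ge k$ through a single value $j$ of the rounded sum. If $j$ lies far enough in the tail, conditioning on it favors upward rounding.

\begin{lemma}\label{le:cert}
Let all $p_i\in(0,1)$, let $1\le j\le k\le n$, and put $L=k-j$. Suppose that $r>c>0$ satisfy
\begin{align}
\Psi_{k-u}&\le e^{ru}\Psi_k\quad\text{for all integers }u\le L,\tag{C1}\\
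\pi_j&\le c\,(L+1)\,e^{rL}\Psi_k,\tag{C2}\\
(e^r-1)\pi_j&\le(r-c)\,\pi_{j-1}.\tag{C3}
\end{align}
Then $\P(S\ge k)\le\Psi_k$.
\end{lemma}
\begin{proof}
Given $X=(X_i)$, draw independent $N_i\sim\Ber(X_i)$. The pairs $(X_i,N_i)$ are independent, and $N=\sum_iN_i$ has the required law. Put
\[Y=S-N,\qquad D=\sum_iN_i(1-X_i).\]
Write $\P_j$ and $\E_j$ for conditioning on $N=j$.

\smallskip\emph{Values $N\ge j$.}
Given $(N_i)$, the differences $X_i-N_i$ are independent. Each is nonnegative if $N_i=0$ and nonpositive if $N_i=1$.
So $\P(Y\ge y\mid N_1,\dots,N_n)$ is non-increasing in every $N_i$. By (F2), for $l\ge j$,
\[\P(S\ge k\mid N=l)=\P(Y\ge k-l\mid N=l)\le\P_j(Y\ge k-l).\]
Multiply by $\pi_l$, sum over $l\ge j$, and use (C1):
\begin{equation}\label{eq:high}
\P(S\ge k,\,N\ge j)\le\E_j\Psi_{k-\min(L,\lfloor Y\rfloor)}\le\Psi_k\,\E_je^{rY}.
\end{equation}

\emph{Values $N<j$.}
Averaging over one $N_i$ at a time gives
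\[\E[(S-N)\1_{N<j}\mid X]=\sum_iX_i(1-X_i)\,\P(N-N_i=j-1\mid X)=\E[D\1_{N=j}\mid X].\]
If $S\ge k$ and $N<j$, then $S-N\ge L+1$. Multiply the identity by $\1_{S\ge k}$, take expectations, and use (C2):
\begin{equation}\label{eq:low}
\P(S\ge k,\,N<j)\le\frac{\pi_j}{L+1}\,\E_j[D\1_{Y\ge L}]\le\Psi_k\,\E_j[cDe^{rY}].
\end{equation}
Adding \eqref{eq:high} and \eqref{eq:low} gives $\P(S\ge k)\le\Psi_k\,\E_je^{rY+cD}$.

\smallskip\emph{The expectation is at most $1$.}
Put $r'=r-c$. Then $e^{rY+cD}=\prod_iW_i$, where $W_i=e^{rX_i}$ if $N_i=0$ and $W_i=e^{-r'(1-X_i)}$ if $N_i=1$.
The functions $f_i(v)=\E[W_i\mid N_i=v]$ satisfy $f_i(0)\ge1\ge f_i(1)>0$. By (F3),
\[\E_je^{rY+cD}=\E_j\prod_if_i(N_i)\le\prod_i\E_jW_i.\]
Fix $i$ and let $\pi_l'=\P(N-N_i=l)$. Then
\begin{equation}\label{eq:item}
\pi_j(\E_jW_i-1)=\pi_j'\,\E\bigl[(1-X_i)(e^{rX_i}-1)\bigr]-\pi_{j-1}'\,\E\bigl[X_i(1-e^{-r'(1-X_i)})\bigr].
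\end{equation}
Since $\pi_l=(1-p_i)\pi_l'+p_i\pi_{l-1}'$, log-concavity of $\pi'$ gives
\[\pi_{j-1}'\pi_j-\pi_j'\pi_{j-1}=p_i\bigl((\pi_{j-1}')^2-\pi_j'\pi_{j-2}'\bigr)\ge0.\]
With (C3), this yields $\pi_{j-1}'\ge\pi_j'(e^r-1)/r'$. By Lemma~\ref{le:point}, the right side of \eqref{eq:item} is at most $0$. So $\E_jW_i\le1$ for every $i$. \qed
\end{proof}

\subsection{Existence of a certificate}\label{se:exist}

The following numerical fact is also proved in the appendix.

\begin{lemma}\label{le:num}
For every $r\in(0,2]$ there is an integer $L\ge1$ with
\[1+(e^r-1)L\le\left(\frac{26.9}{r}-2\right)\left(\frac{r}{1-e^{-r}}-1-\frac1{L+1}\right).\]
\end{lemma}

\begin{proof}[of Theorem~\ref{th:exact}]
If $\Psi_k=0$, fewer than $k$ means are positive and $S<k$ almost surely. So assume $0<\Psi_k\le\alpha_k$. Then $\pi_k>0$.

Items with $p_i\in\{0,1\}$ are constants. Deleting them and lowering $k$ by their sum only shifts the indices of $\pi$ and $\Psi$. We do this before each use of Lemma~\ref{le:cert}. Afterwards $1\le k\le n$, because $0<\Psi_k<1$.

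\smallskip\emph{Case 1: $\pi_{k-1}\ge\zeta\pi_k$.}
Take $j=k$, $r=\ln\zeta$ and $c=1$.
By log-concavity, $\pi_{l+1}\le\pi_l/\zeta$ for $l\ge k$, which gives (C1). Condition (C2) says $\pi_k\le\Psi_k$. Condition (C3) follows from $\zeta(\ln\zeta-1)>5.4>\zeta-1$.

\smallskip\emph{Case 2: $\pi_{k-1}<\zeta\pi_k$.}
Before deleting constants, (F1) gives $\pi_{l-1}\le(l\zeta/k)\pi_l$ for $1\le l\le k$, strictly for $l=k$. Hence
\[\Psi_k\ge\frac{\pi_k}{\P(N\le k)}>B_k.\]
So in this case $\Psi_k\le10^{-12}$. Now delete the constants, and put
\[\mu=\E N,\quad d=k-\mu,\quad e^r=\frac{\Psi_{k-1}}{\Psi_k},\quad a=e^r-1=\frac{\pi_{k-1}}{\Psi_k},\quad\eta=1-e^{-r}=\frac{\pi_{k-1}}{\Psi_{k-1}}.\]
We have $0<a<\zeta$, so $0<r<2$. Log-concavity of $\Psi$ gives (C1) for \emph{all} integers $u$.
Take $L$ from Lemma~\ref{le:num}, and set $j=k-L$ and $c=\eta/(L+1)$.
By (F1), $\pi_j\le\eta\Psi_j\le\eta e^{rL}\Psi_k$, which is (C2). It remains to prove that $j\ge1$, that $r>c$, and (C3).

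For $0\le l\le n$ define
\[h_l=\E\Bigl[\sum_ip_i(1-N_i)\Bigm|N=l\Bigr],\qquad H_l=\E\Bigl[\sum_i(1-p_i)N_i\Bigm|N=l\Bigr].\]
Then $H_l-h_l=l-\mu$, and $H_l$ is non-decreasing by (F2). For $1\le l\le n$,
\begin{equation}\label{eq:stein}
\E[(N-\mu)\1_{N\ge l}]=\pi_{l-1}h_{l-1}=\pi_lH_l,
\end{equation}
because all three expressions equal $\sum_ip_i(1-p_i)\P(N-N_i=l-1)$.

Write $h=h_{k-1}$ and $H=H_{k-1}$, so that $d=H-h+1$. By \eqref{eq:stein} with $l=k$,
\[ah=d+\sum_{u\ge1}\Psi_{k+u}/\Psi_k,\]
and the sum lies in $[0,1/a]$ by (C1). Thus $(1+a)h\le H+(1+a)/a$, and
\begin{equation}\label{eq:ah}
d\le ah\le\eta H+1.
\end{equation}
By (F4), (C1) and \eqref{eq:ah},
\[\tfrac12\le\Psi_{\lfloor\mu\rfloor}\le e^{r(d+1)}\Psi_k\le e^{r(\eta H+2)}\,10^{-12}.\]
Since $\ln(10^{12}/2)>26.9$, we get $\eta H\ge26.9/r-2>0$. Lemma~\ref{le:num} now gives
\[1+aL\le\eta H\left(\frac r\eta-1-\frac1{L+1}\right)=(r-c)H-\eta H.\]
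Together with \eqref{eq:ah}, this yields
\begin{equation}\label{eq:key}
a(h+L)\le(r-c)H.
\end{equation}
In particular $r>c$. As $r-c<a$, we also have $h+L<H$. Therefore $j-1-\mu=H-h-L>0$, and $j\ge2$.
Finally, \eqref{eq:stein}, the monotonicity of $H_l$ and \eqref{eq:key} give
\[\frac{\pi_j}{\pi_{j-1}}=\frac{h_{j-1}}{H_j}\le\frac{h_{j-1}}{H_{j-1}}=1-\frac{j-1-\mu}{H_{j-1}}\le1-\frac{j-1-\mu}{H}=\frac{h+L}{H}\le\frac{r-c}{a}.\]
This is (C3). \qed
\end{proof}

\subsection{An approximation scheme}

\begin{theorem}\label{th:aptas}
Fix $\alpha,\epsilon>0$. There is a polynomial-time algorithm that, given items with a common limit $1/k$ such that $\alpha\le\alpha_k$, packs them into at most $(1+\epsilon)\OPT_{\rm rob}+2$ robust bins.
\end{theorem}
\begin{proof}
Write $\OPT=\OPT_{\rm rob}$, and call $p_i$ the weight of item $i$.
By Corollary~\ref{co:test} and (F4), a robust bin has weight at most $k$. By Chebyshev's inequality, a bin of weight at most $k-\sqrt{k/\alpha}$ is robust.
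So Next Fit by weight proves the claim once $k$ exceeds a constant that depends on $\alpha$ and $\epsilon$.
We may therefore treat $k$ as a constant. Let $\delta>0$ be sufficiently small in terms of $k$, $\alpha$ and $\epsilon$. An item is \emph{large} if $p_i\ge\delta$, and \emph{small} otherwise.

\smallskip\emph{Room for small items.}
For a robust set $T$ of large items, put
\[F_T(\lambda)=\P\Bigl(\sum_{i\in T}\Ber(p_i)+\Poi(\lambda)\ge k\Bigr).\]
Let $\lambda_T$ be the largest $\lambda\ge0$ with $F_T(\lambda)\le\alpha$, or $0$ if there is none. Then $\lambda_T\le\lambda_\emptyset$ and $\alpha\le\lambda_\emptyset\le k$.
The variable $\Poi(-\ln(1-p))$ stochastically dominates $\Ber(p)$, and $-\ln(1-p)\le p/(1-\delta)$ for $p<\delta$.
So $T$ remains robust after adding small items of weight at most $(1-\delta)\lambda_T$.

Conversely, suppose that a robust bin consists of $T$ and small items of weight $\nu$. We claim that
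\begin{equation}\label{eq:room}
\nu\le\lambda_T+2k^2\delta/\alpha.
\end{equation}
This is clear if the bin has at most $k$ items. Otherwise $F_T(\lambda_T)=\alpha$, and Le Cam's inequality~\cite{LC} gives $F_T(\nu)\le\alpha+k\delta\le1/2$.
The sum $V$ that defines $F_T$ has a log-concave law, so the ratios $\P(V=l)/\P(V\ge l)$ are non-decreasing. Also $F_T'=\P(V=k-1)$. Hence
\[1-F_T\le\sum_{l=0}^{k-1}\frac{\P(V=l)}{\P(V\ge l)}\le\frac{kF_T'}{F_T}.\]
If $\nu>\lambda_T$, then $F_T'\ge\alpha/(2k)$ on $(\lambda_T,\nu)$, which proves \eqref{eq:room}.

\smallskip\emph{The algorithm.}
Sort the $n'$ large items by decreasing weight, and cut the list into groups of $g=\lceil\delta^2n'\rceil$.
Give each item of the first group its own bin. Since $n'\le k\OPT/\delta$, this takes at most $k\delta\OPT+1$ bins.
Round every other large weight up to the maximum in its group.
There are now constantly many robust multisets $T$ of rounded weights, including the empty one. So we can list, up to symmetry, all robust packings of the rounded items into at most $n$ bins.

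For each such packing, compute a nonnegative lower estimate of $(1-\delta)\lambda_T$, with error at most $\delta$, for each bin.
Fill this room with small items by Next Fit, and continue in new bins with $T=\emptyset$. Output the best result.

\smallskip\emph{Analysis.}
In an optimal packing, put each rounded item in the place of the large item $g$ positions earlier in the list, and delete the other large items.
No weight increases, so the bins remain robust and no $\lambda_T$ decreases. This gives one of the listed packings, with $\OPT$ bins.
If small items remain after these bins are filled, each bin has received weight at least $(1-\delta)\lambda_T-2\delta$.
By \eqref{eq:room}, the remaining weight is at most $(2k^2/\alpha+k+2)\delta\OPT$.
Every new bin except the last receives at least $(1-\delta)\alpha-2\delta\ge\alpha/2$.
The total is at most $(1+\epsilon)\OPT+2$ for small $\delta$. \qed
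\end{proof}

\section{Dependence on the overflow probability}

The constant $10^{-12}$ comes from crude estimates in Section~\ref{se:exist}. For a given bin, Lemma~\ref{le:cert} can be checked directly, and it can succeed at much larger probabilities.
For example, take $k=10$ and many items of negligible weight with $\sum_ip_i=3$, so that $\Psi_k\approx0.0011$.
With $j=9$ and $r,c$ defined as in Case~2, condition (C3) reads approximately $2.45\le2.65$.

Some bound on $\Psi_k$ is necessary: Theorem~\ref{th:exact} is false with $0.35$ in place of $\alpha_k$.
Take $m$ items of mean $1-1/m$, another $m$ items of mean $1/m$, and $k=m+1$.
As $m\to\infty$, $\Psi_k$ tends to the probability that one $\Poi(1)$ variable exceeds an independent copy, which is $0.345\ldots$
If the first group is Bernoulli and the second is constant, then $\P(S\ge k)\to1/e=0.367\ldots$

\section{Conclusions}

For independent items and $\alpha\le1/2$, not knowing the distributions costs at most three limits of capacity over the Bernoulli model.
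For sufficiently small items, the worst-case cost in bins is a factor $1+\Theta(s_{\max})$, and an online wrapper attains it.
For a common limit $1/k$ and $\alpha\le\alpha_k$, a Poisson binomial tail decides robustness exactly.

Two gaps remain. We do not know whether a headroom of one limit suffices for unequal limits when $\alpha$ is small.
We also do not know the largest constant, independent of $k$, that can replace $\alpha_k$ in Theorem~\ref{th:exact}. Our results place it between $10^{-12}$ and $0.35$.

\section*{Appendix}

\begin{proof}[of Lemma~\ref{le:point}]
The expression $(1-e^{-r'(1-x)})/r'$ is non-increasing in $r'$, so we may take $r'=r$. We may also assume $0<x<1$.
With $f(u)=(e^u-1)/u$, the claim becomes $f(rx)\le f(r)f(-r(1-x))$.
Write $f(u)=e^{u/2}g(u)$, where $g(u)=\sinh(u/2)/(u/2)$.
The exponential factors cancel, leaving $g(rx)\le g(r)g(r(1-x))$. This holds because $g\ge1$ and $g$ increases on $(0,\infty)$. \qed
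\end{proof}

\begin{proof}[of Lemma~\ref{le:num}]
For $0<r\le2$, the alternating series of $(r/2)\coth(r/2)$ gives
\[\frac{r}{1-e^{-r}}-1\ge\frac r2+\frac{r^2}{12}-\frac{r^4}{720}\ge\frac r2+\frac{r^2}{13}.\]
So it suffices to find $L\ge1$ with
\[1+(e^r-1)L\le(26.9-2r)\left(\frac12+\frac r{13}-\frac1{(L+1)r}\right).\]
Take $L=\lceil4/r\rceil-1$ on $(0,1]$, $L=2$ on $(1,3/2]$, and $L=1$ on $(3/2,2]$. The claim then follows from these three inequalities:
\begin{align*}
1+4(e^r-1)/r&\le24.9\,(1/4+r/13)&&\text{on }(0,1],\\
2e^r-1&\le22.9\,\bigl(1/2+r/13-1/(3r)\bigr)&&\text{on }[1,3/2],\\
e^r&\le22.9\,\bigl(1/2+r/13-1/(2r)\bigr)&&\text{on }[3/2,2].
\end{align*}
In each line the left side is convex and the right side is concave, so it is enough to check the endpoints.
Rounding left sides up and right sides down gives $5<6.22$ and $7.88<8.14$ in the first line, $4.44<5.57$ and $7.97<9.00$ in the second, and $4.49<6.45$ and $7.39<9.24$ in the third. \qed
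\end{proof}

\end{document}
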